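\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\app}[2]{\subsection*{#1: Proof of #2}\renewcommand{\theequation}{#1.\arabic{equation}}\setcounter{equation}{0}}

\begin{document}

\title{{\bf Quantile Regression Imputation Cancels Its Own Overfitting Bias: Efficient GMM Estimation With Up To $n^{3/4}$ Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study the imputation of missing responses by a spline quantile regression evaluated at uniformly distributed levels. With of order $K$ coefficients, a fitted quantile has a bias of order $K/n$, which has confined root-$n$ theory to $K=o(n^{1/2})$. We show that this bias cancels in the imputed data, without any correction. For piecewise polynomial fits in $d$ covariates and a smooth model with bounded responses, the overfitting bias that remains is of order $(K/n)^2+K^{1-2/d}/n$ up to logarithms, and both terms are attained. The generalized method of moments estimator is therefore semiparametrically efficient until $K$ reaches $n^{3/4}$ if $d\le6$, or $n^{d/(2d-4)}$ if $d>6$. Both exponents are sharp. For univariate B-splines with simple knots, we prove efficiency up to $n^{3/5}$. A variance estimator that needs no density estimate is given.
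\end{abstract}

\noindent{\it Key Words}: generalized method of moments, imputation, many regressors, quantile regression, semiparametric efficiency.

\section{Introduction}
Item nonresponse is often treated by imputation, because one completed data set can serve users who estimate different parameters. The imputer does not know what these parameters will be, and so has to reproduce the whole conditional distribution of the missing variable. This calls for a flexible model. A flexible model overfits, however, and the resulting bias is passed on to every user. How large the imputation model can be is the subject of this paper.

Multiple imputation (Rubin 1987) and parametric fractional imputation (Kim 2011) are usually based on a model of fixed dimension. Wang and Chen (2009) drew donors with kernel weights. Chen and Yu (2014) proposed semiparametric quantile regression imputation (SQRI): fit the conditional quantile function $q_\tau(x)$ by splines, impute $\hat q_\tau(x)$ at uniform random levels $\tau$, and apply the generalized method of moments (GMM). The same construction is used for counterfactual distributions (Machado and Mata 2005; Chernozhukov et al 2013).

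The theory of Chen and Yu lets the number $K$ of knots grow slowly, at the rate $n^{1/9}$ for cubic splines. Later work on series quantile regression allows faster growth (Belloni et al 2019), reaching $K^2(\log n)^6=o(n)$ for B-splines (Chao et al 2017). There is good reason to expect root-$n$ inference to end at $n^{1/2}$. A regression quantile has a bias of order $K/n$ (Franguridi et al 2020; Bai et al 2021). This bias limits how many separate fits can be averaged (Volgushev et al 2019; Galvao et al 2020), and two-step GMM estimators generally need a correction once $K$ is of order $n^{1/2}$ (Cattaneo et al 2019). SQRI has a second error of the same order, since noise in the fitted curves spreads out the imputed values.

We show that these two errors cancel when the level is uniform on $(0,1)$. The paper addresses three questions. (1) How large is the overfitting bias of SQRI? For piecewise polynomials in $d$ covariates and a smooth model, it is at most $(K/n)^2+K^{1-2/d}/n$, up to logarithms. Heteroscedasticity and response probabilities that depend on the covariates are allowed. (2) Does efficient inference survive beyond $K=n^{1/2}$? It does for $K\asymp n^a$ with $a<a_d$, provided the approximation error is negligible, where
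\be\label{ad}
a_d=3/4\quad (d\le 6),\qquad a_d=d/(2d-4)\quad(d>6).
\ee
Note that $a_d>1/2$ in every dimension. (3) Can the range be enlarged? It cannot: for every $a\in[a_d,1)$ the conclusion fails in an infinitely smooth model with data missing completely at random.

Several earlier papers are close to ours. (i) On imputation, Newey and Robins (2018) and Han and Ding (2026) analyzed series least squares estimators of a mean. These fits are linear in the responses, so the bias studied here does not arise, but they do not reproduce a distribution. (ii) On bias, Franguridi et al (2020) and Gibbs et al (2025) correct a regression quantile at a given level. We leave the fit unchanged. (iii) On technique, Bahadur representations for local fits are due to Chaudhuri (1991) and Cattaneo et al (2024). Their remainders are too large for our purpose. We therefore start from the exact density of Koenker and Bassett (1978), as Portnoy (2012) did in his Gaussian approximation. To our knowledge, the cancellation and the thresholds (\ref{ad}) are new.

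Section 2 defines the estimator and gives its large sample theory. Section 3 shows that the thresholds are sharp. Section 4 treats B-splines with simple knots, for which our result is weaker. The conditions and all proofs are in the Appendix.

\section{GMM Estimator Based On SQRI With Many Knots}
Section 2.1 describes the imputation and the fit at a single level. Section 2.2 establishes the cancellation and expands the estimating function. Section 2.3 turns to the weighted GMM estimator.

\subsection{SQRI using splines with many knots}
Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$. The covariate $X\in[0,1]^d$ is always recorded, and $Y$ is recorded when $\delta=1$. The data are missing at random: $P(\delta=1|X,Y)=p(X)$. Write $\omega=(1-p)/p$. The parameter $\theta_0$ solves $E\,g(Y,X;\theta)=0$. Let $F(y|x)$, $f(y|x)$ and $q_\tau(x)$ be the conditional distribution function, density and quantile function. A dot denotes $\partial/\partial\tau$, and $f_\tau(x)=f(q_\tau(x)|x)=1/\dot q_\tau(x)$.

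Divide $[0,1]^d$ into $K$ cubes, called cells, of side $h=K^{-1/d}$, and put $m=n/K$. Fix a degree $r$ with $k=\binom{r+d}{d}\ge4$. This includes cubic fits for every $d$ and linear fits for $d\ge3$. We consider two bases $B(x)$.
\begin{itemize}
\item {\bf PP}: piecewise polynomials of degree $r$. Each cell carries the $k$ monomials in its own coordinates, rescaled to $[0,1]^d$. For $d=1$ these span the splines with knots of maximal multiplicity.
\item {\bf BS}: for $d=1$, the B-splines of degree $r$ with simple equidistant knots.
\end{itemize}
No penalty is used. With $\psi_\tau(u)=\tau-1\{u<0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$, let
$$
\hat b(\tau)\in\arg\min_b\sum_{i=1}^n\delta_i\rho_\tau\{y_i-B^T(x_i)b\},\qquad \hat q_\tau=B^T\hat b(\tau).
$$
The estimating function of the imputed data is
\be\label{Gn}
G_n(\theta)=\frac1n\sum_{i=1}^n\{\delta_ig(y_i,x_i;\theta)+(1-\delta_i)\hat\mu(x_i;\theta)\},\qquad
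\hat\mu(x;\theta)=\int_0^1g(\hat q_\tau(x),x;\theta)\,d\tau .
\ee
Since $\hat b(\cdot)$ can be taken to be a step function, this is a fractional imputation with finitely many values and positive weights, neither of which depends on $g$.

\vspace{0.1in}
\noindent\textit{Remark 1:} If the integral is replaced by $J$ random levels drawn separately for each unit, the added error has conditional variance $O(1/(nJ))$, so $J\to\infty$ suffices. If all units share the same $J$ levels, as in Chen and Yu (2014), that variance is in general of order $1/J$, and $J/n\to\infty$ is needed.
\vspace{0.1in}

Let $\cC$ be the $\sigma$-field generated by the $\delta_i$ and the cells that contain the $x_i$. Cell $c$ has $N_c$ respondents and $N_c^0$ nonrespondents. We work on the event, of probability tending to one, that $N_c\asymp m$ and $N_c^0=O(m)$ for all $c$. Define
$$
\nu_n[w]=\frac1m\sum_i\delta_iw(x_i,y_i),\quad \nu=E(\nu_n|\cC),\quad H(\tau)=\nu[f_\tau BB^T],\quad S(\tau)=\nu_n[B\psi_\tau(y-q_\tau)].
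$$
The H\"older orders of $q_\tau(\cdot)$ and $p(\cdot)$ are $\alpha$ and $\beta$, with $0\le\beta\le\alpha$. The letter $L$ stands for a power of $\log n$ that may change from line to line, and $\|\cdot\|_c$ is the sup-norm on cell $c$. Finally,
$$
\bar\tau=\min(\tau,1-\tau),\qquad \tau_0=(\log n)^{10}(m^{-1}+h^\alpha),\qquad \varrho_n=L(m^{-3/4}+h^{\alpha/2}m^{-1/2}).
$$

\noindent\textbf{Lemma 1: } Under condition 1 in the Appendix, for either basis, the following hold uniformly in $\tau$, outside an event of probability $O(n^{-10})$ given $\cC$.

(i) If $\bar\tau\ge\tau_0$, the equation $\nu[B\psi_\tau(y-B^Tb)]=0$ has a solution $b(\tau)$ with $\max_c\|B^Tb(\tau)-q_\tau\|_c=O(h^\alpha)$, and
$$
|\hat b(\tau)-b(\tau)|_\infty=O\{(\bar\tau\log n/m)^{1/2}\},\qquad |\hat b(\tau)-b(\tau)-H^{-1}(\tau)S(\tau)|_\infty=O(\varrho_n).
$$

(ii) If $\bar\tau\le\tau_0$, then $K^{-1}\sum_c\|\hat q_\tau-q_\tau\|_c=O(\tau_0)$. For PP, $\max_c\|\hat q_\tau-q_\tau\|_c=O(\tau_0)$.

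\vspace{0.2in}
For PP the cells are fitted separately. Fix a cell $c$, write $z=z(x)\in\mathbb R^k$ for its monomials, and let $E_c$ be expectation over a new respondent in $c$. In the next lemma, $\hat b$ and $b$ are the coefficients of this cell, and $f$ and $f_y=\partial f/\partial y$ are evaluated at $(z^Tb(\tau)|x)$. Put
$$
H_c=E_c[fzz^T],\qquad V_c=E_c[\psi_\tau^2(y-z^Tb(\tau))zz^T],\qquad \Omega=H_c^{-1}V_cH_c^{-1},
$$
$$
\eta=H_c^{-1}E_c\big[z\{(\tfrac12-\tau)f\,z^TH_c^{-1}z-\tfrac12f_y\,z^T\Omega z\}\big].
$$

\noindent\textbf{Lemma 2: } Under condition 1, for PP, let $w$ and its first four derivatives be bounded. Uniformly over cells and over $\bar\tau\ge\tau_0$,
\be\label{exp}
E\{w(\hat b(\tau))|\cC\}=w(b(\tau))+\frac1{N_c}\Big\{\nabla w^T\eta+\frac12\tr(\nabla^2w\,\Omega)\Big\}+O\Big(\frac{L}{m^2\bar\tau}\Big),
\ee
where the derivatives are taken at $b(\tau)$.

\vspace{0.2in}
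Terms like $\eta$ are familiar from Franguridi et al (2020). What matters here is that (\ref{exp}) has no term of order $m^{-5/4}$ or $m^{-3/2}$, and that it holds nearly to the ends of $(0,1)$. The lemma also exhibits the usual barrier. If $Y$ is uniform on $(0,1)$ and independent of $X$, then $E_c\hat q_\tau$ has leading bias $(\frac12-\tau)k/N_c$ in every cell. An average of fitted $\tau$-quantiles, $\tau\ne\frac12$, is thus biased on the root-$n$ scale unless $K=o(n^{1/2})$.

\subsection{Estimating function based on SQRI}
Fix $\theta$ and one component of $g$, and abbreviate $g(q(x),x;\theta)$ to $g(q)$. The bias that level $\tau$ contributes in cell $c$ is proportional to
$$
\cB_c(\tau)=E\big(E_c[\omega\{g(\hat q_\tau)-g(q_\tau)\}]\,\big|\,\cC\big).
$$
Let $a_\tau=\omega g_y(q_\tau)\dot q_\tau$, and let $\kappa=z^T(E_c[zz^T])^{-1}z$ be the leverage function.

\vspace{0.2in}
\noindent\textbf{Lemma 3: } Under conditions 1 and 2(a), for PP, uniformly over cells and over $\bar\tau\ge\tau_0$,
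\be\label{cancel}
\cB_c(\tau)=\frac1{2N_c}\frac{\partial}{\partial\tau}\big\{\tau(1-\tau)E_c[a_\tau\kappa]\big\}+O\Big(\frac{L}{m^2\bar\tau}+\frac{h^{\beta\wedge2}}m+h^{\alpha+\beta}\Big).
\ee

The leading term is the derivative of a function that vanishes at $0$ and $1$. It integrates to zero under the uniform distribution, for every $g$ at once. A nonuniform distribution of levels, including one trimmed by a fixed amount, loses this property.

Let $\mu(x;\theta)=E\{g(Y,X;\theta)|X=x\}$ and
$$
\xi_i(\theta)=\mu(x_i;\theta)+\frac{\delta_i}{p(x_i)}\{g(y_i,x_i;\theta)-\mu(x_i;\theta)\}.
$$

\noindent\textbf{Theorem 1: } Under conditions 1 and 2(a), for PP and each $\theta$,
$$
G_n(\theta)=\frac1n\sum_{i=1}^n\xi_i(\theta)+O_p(LR_n)+o_p(n^{-1/2}),
$$
where
\be\label{Rn}
R_n=\Big(\frac Kn\Big)^2+\frac Kn\,K^{-(\beta\wedge2)/d}+K^{-(\alpha+\beta)/d}.
\ee

The first two terms of $R_n$ come from overfitting and the third from approximation. The density of $X$ need not be smooth.

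\vspace{0.1in}
\noindent\textit{Remark 2:} Some choice of $K$ gives $LR_n=o(n^{-1/2})$ whenever $\alpha+\beta>\max\{2d/3,\,d-\beta\wedge2\}$. With $K=o(n^{1/2})$, the third term of (\ref{Rn}) would require $\alpha+\beta>d$. When $\alpha=\beta$, the requirement falls from $\alpha>d/2$ to $\alpha>\max(d/3,\,d/2-1)$.

\subsection{Weighted GMM estimator based on SQRI}
Let $\hat\theta_n$ minimize $G_n^T(\theta)G_n(\theta)$ over $\Theta$. Form $\hat\xi_i$ from $\xi_i(\hat\theta_n)$ by replacing $\mu$ with $\hat\mu$ and $p(x_i)$ with the response rate in the cell of $x_i$. Define
$$
\hat V_G=\frac1n\sum_{i=1}^n\hat\xi_i\hat\xi_i^T,\qquad \hat\theta_n^w=\arg\min_{\theta\in\Theta}G_n^T(\theta)\hat V_G^{-1}G_n(\theta),\qquad \hat\Gamma=\frac{\partial G_n(\hat\theta_n^w)}{\partial\theta^T}.
$$
Write $V_G=Var\{\xi_i(\theta_0)\}$ and $\Gamma=E\{\partial g(Y,X;\theta_0)/\partial\theta^T\}$.

\vspace{0.2in}
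\noindent\textbf{Corollary 1: } Under conditions 1 and 2, for PP, suppose $R_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. Then

(i) $\sqrt n(\hat\theta^w_n-\theta_0)\to_dN(0,\Sigma_w)$, where $\Sigma_w=(\Gamma^TV_G^{-1}\Gamma)^{-1}$;

(ii) $(\hat\Gamma^T\hat V_G^{-1}\hat\Gamma)^{-1}\to_p\Sigma_w$.

\vspace{0.1in}
\noindent\textit{Remark 3:} The matrix $\Sigma_w$ is the semiparametric efficiency bound of Chen, Hong and Tarozzi (2008). Remark 3 of Chen and Yu (2014) suggests that the variance of SQRI may fall below this bound. For the estimators considered here, the two are equal.

\section{Sharpness Studies}
We now answer question (3) with two models. In both, $X$ is uniform, $p\equiv1/2$, and $q_\tau$ belongs to the fitted space, so there is no approximation error.

\vspace{0.2in}
\noindent\textbf{Theorem 2: } Use PP, assume condition 1(d), and put $A_n=G_n(\theta_0)-n^{-1}\sum_i\xi_i(\theta_0)$.

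(i) There are a positive, infinitely differentiable density on $[0,1]$ for $Y$, independent of $X$, a function $g=g_0(y)-\theta$ satisfying condition 2, and a constant $C_0\ne0$ such that
$$
A_n=C_0(K/n)^2\{1+o_p(1)\}+o_p(n^{-1/2}).
$$

(ii) Let $Y=(1+X_1)U$, with $U$ uniform on $(0,1)$ and independent of $X$. Let $g=g_0\{y/(1+x_1)\}-\theta$, where $g_0$ is smooth, has compact support and equals $u^2$ on $[-1,2]$. Then
$$
A_n=C_nK^{1-2/d}/n+O_p\{L(K/n)^2\}+o_p(n^{-1/2}),
$$
where $C_n$ lies between two positive constants with probability tending to one.

\vspace{0.2in}
\noindent\textbf{Corollary 2: } Use PP with $K\asymp n^a$, $0<a<1$, and let $\beta\ge2$ and $\alpha+\beta>d/(2a)$. Then $\sqrt n\,G_n(\theta_0)\to_dN(0,V_G)$ for all models and estimating functions satisfying conditions 1 and 2 if and only if $a<a_d$.

\vspace{0.2in}
Sufficiency follows from Theorem 1. Necessity follows from Theorem 2(i) when $a\ge3/4$, and from Theorem 2(ii) when $a_d\le a<3/4$. In both models $\hat\theta_n^w-\theta_0=G_n(\theta_0)$ with probability tending to one, so the estimator itself is biased.

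\section{B-splines With Simple Knots}
For the basis BS, which is the one used by Chen and Yu (2014), the fit does not separate into cells and Lemma 2 is unavailable. The cancellation can still be proved by another argument.

\vspace{0.2in}
\noindent\textbf{Theorem 3: } Under conditions 1 and 2, for BS, suppose $\alpha\ge\beta\ge1$ and
$$
n^{1/(2\alpha)+\epsilon}\le K\le n^{3/5-\epsilon}
$$
for some $\epsilon>0$. Then $G_n(\theta_0)=n^{-1}\sum_i\xi_i(\theta_0)+o_p(n^{-1/2})$, and the conclusions of Corollary 1 hold.

\vspace{0.2in}
The proof explains why the cancellation occurs. The average shift of the fitted quantile is, apart from a centered term, the derivative in $\tau$ of the amount by which fitting lowers the check loss in the sample. This localizes an envelope relation for the averaged regression quantile of Bassett and Koenker (1982). The spread of the fitted quantile measures how much fitting raises the check loss out of sample. These two amounts agree to first order, which is the symmetry behind the criterion of Akaike (1973) and the slope heuristics of Arlot and Massart (2009). After an integration by parts in $\tau$, they enter $G_n$ with opposite signs.

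We have not determined the sharp exponent for simple knots. Penalized fits, unbounded responses and nonsmooth estimating functions are also outside our results.

\section*{Appendix}
We first list the conditions. A function is H\"older of order $\alpha>0$ if its derivatives up to order $\lceil\alpha\rceil-1$ are bounded and the highest ones are H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$. Order $0$ means bounded and measurable.

1. Assumptions for the imputation model:
(a) The density of $X$ is bounded away from $0$ and $\infty$ on $[0,1]^d$, and $p$ is bounded away from $0$.
(b) $q_\tau(x)$ has five continuous derivatives in $\tau\in[0,1]$. It and these derivatives are uniformly bounded, and $\dot q_\tau(x)$ is bounded away from $0$.
(c) For some $0\le\beta\le\alpha\le r+1$ with $\alpha>0$, the functions $q_\tau,\dot q_\tau,\ddot q_\tau$ are H\"older of order $\alpha$ in $x$, uniformly in $\tau$, and $p$ is H\"older of order $\beta$.
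(d) $k\ge4$, and $n^\epsilon\le K\le n^{1-\epsilon}$ for some $\epsilon>0$.

2. Assumptions for the GMM method:
(a) $g$ is infinitely differentiable in $(y,x,\theta)$, and it and each of its derivatives are bounded.
(b) $\Theta$ is compact, $\theta_0$ is an interior point and the only zero of $Eg$, $\Gamma$ has full column rank, and $V_G$ is nonsingular.

For PP, Lemma 1 keeps all imputed values within $o(1)$ of the bounded support of $Y$. Polynomial estimating functions are therefore covered as well.

We use three standard bounds. Write $P_1=\nu_n/K$ and $P_0[w]=n^{-1}\sum_i(1-\delta_i)w(x_i)$. The variables $U_i=F(y_i|x_i)$ are uniform and independent of the $(x_i,\delta_i)$. Consider Boolean combinations $A$ of a bounded number of sets $\{U<\tau\}$, $\{y<Q(x)\}$, $\{y>Q(x)\}$ and $\{Q(x)>0\}$, where $Q$ is a polynomial of degree at most $r$. They form a Vapnik--Chervonenkis class. For a bounded function $w$, with conditional probability $1-O(n^{-10})$,
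\be\label{vc}
|(\nu_n-\nu)[w1_{A\cap c}]|\le C\big[\{\nu(A\cap c)\log n/m\}^{1/2}+\log n/m\big]\quad\mbox{for all $A$ and $c$.}
\ee
To see this, apply the relative deviation inequalities (Boucheron et al 2005, Theorem 5.1) to the sets $A\cap\{\pm w>v\}$ and integrate over $v>0$. For bounded $w(x)$, Bernstein's inequality gives, with probability tending to one and for all $c$,
\be\label{design}
|P_0[w1_c]-P_1[\omega w1_c]|+|P_1[\omega w1_c]-K^{-1}\nu[\omega w1_c]|\le Lm^{-1/2}/K .
\ee
By a union bound over a grid, both bounds hold simultaneously for weights that depend on the cell and are Lipschitz in $\tau$ with a constant polynomial in $n$. Lastly, the eigenvalues of $H(\tau)$ are bounded away from $0$ and $\infty$. Given all $(x_i,\delta_i)$, the vector $S(\tau)$ is centered with covariance of norm $O(1/m)$. Hence, if $e(\tau)$ is determined by the $(x_i,\delta_i)$ and $|e(\tau)|_\infty\le Lm^{-1/2}/K$, then
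\be\label{small}
\int e^T(\tau)H^{-1}(\tau)S(\tau)\,d\tau=O_p\{L(nm)^{-1/2}\}=o_p(n^{-1/2}).
\ee

\app{A}{Lemma 1}
(i) The matrix $H=H(\tau)$ is banded and well conditioned. The entries of its inverse therefore decay geometrically (Demko et al 1984), and $H^{-1}$ is bounded on $\ell_\infty$. Choose $b^*$ with $\sup|B^Tb^*-q_\tau|=O(h^\alpha)$, by Taylor's theorem for PP and spline approximation for BS (de Boor 2001). Put $s(b)=\nu[B\{\tau-F(B^Tb|x)\}]$.

The quantile $q_\tau(x)$ is at distance at least a multiple of $\bar\tau$ from the ends of the conditional support, and the curves considered below are within $o(\bar\tau)$ of $q_\tau$. Taylor's theorem thus gives
$$
s(b)=-H(b-b^*)+O(h^\alpha+|b-b^*|_\infty^2).
$$
So $b\mapsto b+H^{-1}s(b)$ maps an $\ell_\infty$ ball of radius $Ch^\alpha$ about $b^*$ into itself, and Brouwer's theorem gives $b(\tau)$.

Let $\hat s(b)$ be the set of vectors $\nu_n[B\zeta]$ with $\zeta_i\in\partial\rho_\tau(y_i-B^T(x_i)b)$. The minimizers are the $b$ with $0\in\hat s(b)$. Almost surely, no polynomial interpolates more than $k$ observations in a cell. Put $r_\tau=C'(\bar\tau\log n/m)^{1/2}$. By (\ref{vc}), $|H^{-1}S|_\infty\le r_\tau/2$ for large $C'$. Applying (\ref{vc}) to the sets between $q_\tau$ and $B^T(b(\tau)+u)$ shows that, for $|u|_\infty\le r_\tau$, every element of $\hat s(b(\tau)+u)$ equals
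$$
S-Hu+O\big[r_\tau(r_\tau+h^\alpha)+\{(r_\tau+h^\alpha)\log n/m\}^{1/2}+\log n/m\big].
$$
The remainder is both $o(r_\tau)$ and $O(\varrho_n)$. Kakutani's theorem, applied to $u\mapsto u+H^{-1}\hat s(b(\tau)+u)$, gives a minimizer in the ball $|u|_\infty\le r_\tau$. Every minimizer in the ball satisfies $u=H^{-1}S+o(r_\tau)$ and so is interior. Since the minimizers form a convex set, all of them lie in the ball. This proves (i).

(ii) By symmetry take $\tau\le\tau_0$. Choose $q^-$ in the fitted space with $q_0-Ch^\alpha\le q^-\le q_0$, and put $e=\hat q_\tau-q^-$ and $M=\sum_c\|e\|_c$. All observations lie above $q^-$. Comparing the losses of $\hat q_\tau$ and $q^-$ gives
\be\label{tail}
0\le\nu_n[(\hat q_\tau-y)_+]\le\tau\nu_n[e]\le C\tau_0M .
\ee
Equivalence of norms on polynomials gives $\nu[|e|]\ge M/C$. By (\ref{vc}) and (\ref{tail}), $\nu[e]\ge-o(M)$. Hence $\nu[e_+]\ge M/(3C)$.

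Let $t=C_1\tau_0$ with $C_1\ge1$. When $U<t$ we have $y\le q^-+Ct$, so $(\hat q_\tau-y)_+\ge1\{U<t\}(e_+-Ct)$. Apply (\ref{vc}) to $\{U<t,\,e>v\}$ and integrate over $0<v<\|e\|_c$ in each cell. This yields
$$
\nu_n[(\hat q_\tau-y)_+]\ge t\nu[e_+]-o(tM)-O(t^2K).
$$
For large $C_1$, comparison with (\ref{tail}) gives $M=O(\tau_0K)$. Also $\sup|q_\tau-q^-|=O(\tau_0)$. For PP, the same argument applies to each cell alone. \hfill$\square$

\app{B}{Lemma 2}
We condition on $\cC$ and write $N=N_c$. By reflection we may take $\tau\le1/2$. Put $\varepsilon=(N\tau)^{-1/2}$, so that $\varepsilon=O\{(\log n)^{-5}\}$, and subtract a constant to make $w(b(\tau))=0$. By Lemma 1, we may restrict $\hat b$ to the ball
$$
\mathcal U=\{b:|b-b(\tau)|\le\tau\varepsilon\log n\}.
$$
On this ball, $F(z^Tb|x)\in[\tau/2,3\tau/2]$. Write $z=(1,z')$ and, correspondingly, $t=(t_1,t')\in\mathbb R^k$.

\vspace{0.1in}
\noindent\textbf{(1)} {\it The density of $\hat b$.} Let $Z$ have rows $z_1^T,\dots,z_k^T$; it is almost surely nonsingular. The vector $b$ that interpolates the first $k$ observations is a minimizer if and only if
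$$
-\sum_{j>k}\psi_\tau(y_j-z_j^Tb)z_j\in Z^T[\tau-1,\tau]^k ,
$$
and it is the unique minimizer when the left side is interior (Koenker and Bassett 1978, Theorem 3.3). The boundary has probability zero. Indeed, given $Z$ and a pattern of signs, each facet imposes a nontrivial polynomial equation on the other $x_j$.

Given $Z$ and $b$, the probability of the displayed event is $|\det Z|$ times the density at $0$ of $\sum_{j>k}\psi_\tau(y_j-z_j^Tb)z_j+\sum_{i\le k}\zeta_iz_i$, where the $\zeta_i$ are independent and uniform on $[\tau-1,\tau]$. Changing variables from $(y_1,\dots,y_k)$ to $b$ gives a second factor $|\det Z|$. Now sum over the $\binom Nk$ subsets, invert the characteristic function, and use Andr\'eief's identity $E[(\det Z)^2\prod_i\chi(x_i)]=k!\det E_c[\chi zz^T]$. The density of $\hat b$ is
\be\label{dens}
\frac{N!}{(N-k)!\,(2\pi)^k}\int\det M(t,b)\,\varphi(t,b)^{N-k}\,dt,
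\ee
where
$$
\varphi=E_c\,e^{i\,t^Tz\,\psi_\tau(y-z^Tb)},\qquad M=E_c[f(z^Tb|x)\sigma(t^Tz)zz^T],\qquad \sigma(v)=\int_{\tau-1}^\tau e^{iv\zeta}d\zeta .
$$
The integrability needed for the inversion is checked next.

\vspace{0.1in}
\noindent\textbf{(2)} {\it Only small $t$ matter.} Let $\lambda_0$ be the law of $z'$ when $x$ is uniform on the cell. Its Fourier transform is $O(|t'|^{-1/r})$ by van der Corput's estimate (Stein and Wainger 2001, Proposition 2.1). So $\lambda_0^{*R}$ has a bounded density for a fixed integer $R$.

The laws $\lambda_\pm$ of $z'$ restricted to $\{\pm(y-z^Tb)>0\}$ are at most $C\lambda_0$. Their $R$-fold convolutions thus have bounded densities, and Plancherel's theorem gives $\int|\hat\lambda_\pm|^{2R}\le C$. Hence
$$
|\varphi|\le\Phi(t'):=|\hat\lambda_+(\tau t')|+|\hat\lambda_-((\tau-1)t')|,\qquad \int\Phi^{2R}dt'\le C\tau^{-k}.
$$
By the Cauchy--Schwarz inequality, $\int\prod_{i\le k}|\sigma(t^Tz_i)|\,dt_1\le\int|\sigma|^2=2\pi$. This justifies the inversion and gives
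\be\label{integ}
\int|\det M|\,|\varphi|^{2R}dt\le C\tau^{-k}.
\ee

Let $\ell(t)$ be the distance from $t$ to the set $\{(2\pi j,0):j\in\mathbb Z\}$. For $b\in\mathcal U$, conditioning on $x$ gives
$$
|\varphi|\le E_c|1-F+Fe^{-it^Tz}|\le1-C^{-1}\tau E_c[1-\cos t^Tz]\le1-C'^{-1}\tau\min\{1,\ell^2(t)\}.
$$
For the last step, compare with the uniform distribution on the cell and use periodicity in $t_1$. The bound then follows from Taylor's theorem near $0$, from van der Corput's estimate for large $t'$, and from compactness in between.

By (\ref{integ}), the region $\ell(t)>\varepsilon\log n$ contributes less than any power of $1/n$. Within $\varepsilon\log n$ of $(2\pi j,0)$, $j\ne0$, we have $|\sigma(t^Tz)|\le L\varepsilon/|j|$, so $|\det M|\le(L\varepsilon/|j|)^k$. The product of $N^k$, the volume of such a neighborhood and the volume of $\mathcal U$ is at most $L$. Also $|w|\le L\tau\varepsilon$ on $\mathcal U$. Summing over $j$, these neighborhoods contribute $O(L\tau\varepsilon^{k+1})=O(L\tau\varepsilon^5)$ to $Ew(\hat b)$.

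\vspace{0.1in}
\noindent\textbf{(3)} {\it Odd orders vanish.} Put $b=b(\tau)+\tau v$. We have
$$
\varphi-1=E_c\big[e^{i\tau t^Tz}-1+F(z^Tb|x)\,e^{i\tau t^Tz}(e^{-it^Tz}-1)\big].
$$
It follows that $\tau^{-1}\log\varphi$ has five derivatives in $(t,v)$ that are bounded near the origin, uniformly in $\tau$. Its value and gradient vanish at the origin, by the definition of $b(\tau)$. Its quadratic part is
$$
Q(t,v)=-it^TH_cv-t^TV_ct/(2\tau),
$$
and $H_c$ and $V_c/\tau$ have eigenvalues bounded away from $0$ and $\infty$. The functions $\varphi^{-k}\det M$ and $w/\tau$ have four bounded derivatives in $(t,v)$.

Rescale $(t,v)=\varepsilon(\bar t,\bar v)$, so that $N^k\,dt\,db=d\bar t\,d\bar v$. On $|\bar t|,|\bar v|\le\log n$, Taylor's theorem gives
\be\label{parity}
w\,\varphi^{N-k}\det M=\tau\det H_c\;e^{Q(\bar t,\bar v)}\{\varepsilon p_1+\varepsilon^2p_2+\varepsilon^3p_3+O(L\varepsilon^4)\}.
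\ee
Here $p_j$ is a polynomial in $(\bar t,\bar v)$ with bounded coefficients, and it has the parity of $j$. The reason is that a Taylor term of degree $l$ carries $\varepsilon^{l-2}$ in the exponent and $\varepsilon^l$ in the other factors.

For a polynomial $P$, define
$$
\langle P\rangle=(2\pi)^{-k}\det H_c\int\Big(\int Pe^Qd\bar t\Big)d\bar v .
$$
The inner integral is a polynomial times a Gaussian density in $\bar v$. We may therefore remove the restriction on $\bar t$, and then the one on $\bar v$, with errors smaller than any power of $1/n$. Since $Q$ is even, $\langle p_1\rangle=\langle p_3\rangle=0$. Also $|e^Q|\le1$ and $N!/(N-k)!=N^k\{1+O(1/N)\}$. Thus
$$
Ew(\hat b)=\langle p_2\rangle/N+O\{L/(N^2\tau)\}.
$$

\noindent\textbf{(4)} {\it The coefficient.} Put $u=b-b(\tau)$ and $\lambda=it$. Completing the square shows that $\langle1\rangle=1$ and that the generating function of $\langle\cdot\rangle$ is the exponential of a quadratic form. Moments are therefore sums over pairings, with
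\be\label{wick}
\langle uu^T\rangle=\Omega/N,\qquad\langle\lambda u^T\rangle=H_c^{-1}/N,\qquad\langle\lambda\lambda^T\rangle=0 .
\ee
Write $l_z=z^TH_c^{-1}z$. The linear part of $\log\det M$ and the cubic part of $\log\varphi$ are
\begin{align*}
T_1&=E_c[l_z\{f_y\,z^Tu+(\tau-\tfrac12)f\,z^T\lambda\}],\\
T_3&=-\tfrac12E_c[f_y(z^T\lambda)(z^Tu)^2]+(\tfrac12-\tau)E_c[f(z^T\lambda)^2z^Tu]+\mbox{a cubic in $\lambda$ alone}.
\end{align*}
By (\ref{wick}),
\begin{align*}
N\langle uT_1\rangle&=\Omega E_c[zl_zf_y]+(\tau-\tfrac12)H_c^{-1}E_c[zl_zf],\\
N^2\langle uT_3\rangle&=-\Omega E_c[zl_zf_y]-\tfrac12H_c^{-1}E_c[zf_y\,z^T\Omega z]+(1-2\tau)H_c^{-1}E_c[zl_zf].
\end{align*}
These add up to $\eta$. Since $\langle p_2\rangle/N=\nabla w^T\langle u(T_1+NT_3)\rangle+\frac12\langle u^T\nabla^2w\,u\rangle$, the lemma follows. \hfill$\square$

\app{C}{Lemma 3}
Apply Lemma 2 to $w(b)=E_c[\omega g(z^Tb)]$. Below, $f=f_\tau$ and $a=a_\tau$. Let $\Pi$ be the projection onto the polynomials $z^Tb$ in the inner product weighted by $f$. It is bounded in sup-norm and $a$ is H\"older of order $\beta$, so $\|a-\Pi a\|_c=O(h^\beta)$.

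Put $e=z^Tb(\tau)-q_\tau$, which is $O(h^\alpha)$. The equation for $b(\tau)$ gives $E_c[zfe]=O(h^{2\alpha})$. Since $\omega g_y(q_\tau)=af$,
$$
w(b(\tau))-E_c[\omega g(q_\tau)]=E_c[(a-\Pi a)fe]+O(h^{2\alpha})=O(h^{\alpha+\beta}).
$$

In the coefficient of $1/N_c$ in (\ref{exp}), we may replace $z^Tb(\tau)$ by $q_\tau$ at a cost of $O(h^\alpha)$. Change the basis so that $E_c[zz^T]=I$. Then $\Omega=\tau(1-\tau)H_c^{-2}$. Differentiating $\omega g_y(q_\tau)=af$ in $\tau$ gives $\omega g_{yy}(q_\tau)=\dot af^2+af_y$. The coefficient is therefore
$$
E_c\big[\Pi a\,\{(\tfrac12-\tau)f\,z^TH_c^{-1}z-\tfrac12f_y\,z^T\Omega z\}\big]+\tfrac12E_c\big[(\dot af^2+af_y)z^T\Omega z\big].
$$
Replacing $\Pi a$ by $a$ costs $O(h^\beta)$, and the terms with $f_y$ then cancel. What remains is
\be\label{first}
(\tfrac12-\tau)E_c[a\kappa_1]+\tfrac12\tau(1-\tau)E_c[\dot a\kappa_2],\qquad \kappa_1=f\,z^TH_c^{-1}z,\quad\kappa_2=f^2z^TH_c^{-2}z .
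\ee
The oscillation of $f$ on the cell is $O(h^{\alpha\wedge1})$, so $\kappa_1$ and $\kappa_2$ equal $\kappa+O(h^{\alpha\wedge1})$. Moreover $E_c\kappa_1=E_c\kappa=k$, and
\be\label{excess}
E_c\kappa_2-k=E_c|H_c^{-1}(fz-H_cz)|^2=O(h^{2(\alpha\wedge1)}).
\ee
The oscillations of $a$ and $\dot a$ are $O(h^{\beta\wedge1})$. Replacing $\kappa_1$ and $\kappa_2$ by $\kappa$ in (\ref{first}) thus costs $O(h^{(\alpha\wedge1)+(\beta\wedge1)})=O(h^{\beta\wedge2})$. Because $\kappa$ does not depend on $\tau$, the result is the derivative in (\ref{cancel}). \hfill$\square$

\app{D}{Theorem 1 and Corollary 1}
We have
\be\label{Tn}
G_n-\frac1n\sum_i\xi_i=T_n-P_1[\omega(g-\mu)],\qquad T_n=\int_0^1P_0[g(\hat q_\tau)-g(q_\tau)]\,d\tau .
\ee
Let $T_n^I$ be the same integral over $I=[\tau_0,1-\tau_0]$. Lemma 1(ii) gives $T_n-T_n^I=O_p(\tau_0^2)=O_p(LR_n)$.

\vspace{0.1in}
\noindent\textbf{(1)} {\it Conditional mean.} Given $\cC$, the covariates of nonrespondents in $c$ are independent of the fit. They have density $\omega/E_c\omega$ with respect to the law of a respondent's covariate. Hence
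\be\label{mean}
E(T_n^I|\cC)=\sum_c\pi_c\int_I\cB_c(\tau)\,d\tau,\qquad \pi_c=\frac{N_c^0}{nE_c\omega},
\ee
with $\pi_c=0$ if $E_c\omega=0$. Here $E\sum_c\pi_c\le1$. By Lemma 3, each integral is
$$
O(\tau_0/m+L/m^2+h^{\beta\wedge2}/m+h^{\alpha+\beta})=O(LR_n).
$$

\noindent\textbf{(2)} {\it Fluctuation.} By Lemma 1(i),
$$
T_n^I=\int_IP_0[g(B^Tb(\tau))-g(q_\tau)]\,d\tau+\int_IP_0[g_y(q_\tau)B]^TH^{-1}S\,d\tau+\sum_cW_c .
$$
The remainder $W_c$ depends only on the data in cell $c$. Since $g$ is bounded, the exceptional event of Lemma 1 is harmless, and $E(W_c^2|\cC)=O(\varrho_n^2/K^2)$. Cells are independent given $\cC$, so $\sum_cW_c$ has conditional variance $O(\varrho_n^2/K)=o(1/n)$. The first integral has conditional variance $O(h^{2\alpha}/n)$, and the second has conditional mean zero. Thus $T_n^I-E(T_n^I|\cC)$ equals the second integral plus $o_p(n^{-1/2})$.

By (\ref{design}) and (\ref{small}), we may replace $P_0[g_y(q_\tau)B]$ by $K^{-1}\nu[a_\tau f_\tau B]$. The second integral then becomes $\int_IP_1[(\Pi a_\tau)\psi_\tau(y-q_\tau)]\,d\tau$. The fitted space contains all functions constant on cells, so $\Pi a_\tau\to a_\tau$ in $L^2(dx\,d\tau)$, even when $\beta=0$. The summands are centered given the covariates. Replacing $\Pi a_\tau$ by $a_\tau$, and $I$ by $(0,1)$, therefore costs $o_p(n^{-1/2})$. Finally, integration by parts gives
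\be\label{ibp}
\int_0^1a_\tau(x)(\tau-1\{U<\tau\})\,d\tau=\omega(x)\{g(y,x)-\mu(x)\}.
\ee
We have shown that
\be\label{decomp}
G_n-\frac1n\sum_i\xi_i=E(T_n^I|\cC)+(T_n-T_n^I)+o_p(n^{-1/2}),
\ee
and Theorem 1 follows.

\vspace{0.1in}
\noindent\textbf{(3)} {\it The corollary.} By Lemma 1, $\sup_\tau n^{-1}\sum_i|\hat q_\tau(x_i)-q_\tau(x_i)|\to_p0$. So $G_n$ and its derivative in $\theta$ differ by $o_p(1)$, uniformly on $\Theta$, from their versions with $\mu$ in place of $\hat\mu$. Those versions obey uniform laws of large numbers, and $\hat\theta_n$ is consistent.

The cell response rates are bounded away from zero with probability tending to one, and they converge to $p$ in empirical $L^2$. Hence $n^{-1}\sum_i|\hat\xi_i-\xi_i(\theta_0)|^2\to_p0$ and $\hat V_G\to_pV_G$. It follows that $\hat\theta_n^w\to_p\theta_0$ and $\hat\Gamma\to_p\Gamma$. Expanding the first-order condition gives
$$
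\sqrt n(\hat\theta_n^w-\theta_0)=-\{\Sigma_w\Gamma^TV_G^{-1}+o_p(1)\}\sqrt n\,G_n(\theta_0),
$$
and Theorem 1 completes the proof. \hfill$\square$

\app{E}{Theorem 2}
In both models $q_\tau$ lies in the fitted space, so the approximation error $h^\alpha$ can be replaced by $0$ in $\tau_0$ and in the preceding proofs. Also $\omega=1$, $\sum_c\pi_c\to_p1/2$, and $N_c/m\to_p1/2$ uniformly in $c$. We take $z$ orthonormal and use (\ref{mean}) and (\ref{decomp}).

\vspace{0.1in}
\noindent{\it Part (ii).} Here $a_\tau=2\tau$, so $\Pi a=a$ and (\ref{first}) is the exact coefficient of $1/N_c$. The function $f=1/(1+x_1)$ does not depend on $\tau$. Integrating (\ref{first}) gives
$$
\int_I\cB_c(\tau)\,d\tau=\frac{E_c\kappa_2-k}{6N_c}+O(L/m^2).
$$
By (\ref{excess}), $E_c\kappa_2-k$ is comparable to the sum of the squared $L^2$ distances from the components of $fz$ to the polynomials of degree $r$. In the rescaled coordinate $\tilde x_1$, we have $f=f_0-hf_0^2\tilde x_1+O(h^2)$ with $f_0\in[1/2,1]$. Since $\tilde x_1^{r+1}$ is not a polynomial of degree $r$, this sum is of exact order $h^2$. Part (ii) follows because $h^2/m=K^{1-2/d}/n$.

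\vspace{0.1in}
\noindent{\it Part (i).} Let $Y$ have a smooth distribution function $F$ with density $f>0$ on $[0,1]$. Let $g_0'$ be smooth with compact support in $(0,1)$. By Lemma 1, only levels in a fixed compact subset of $(0,1)$ contribute to $T_n$, outside a negligible event. Since $a$ and $f$ do not depend on $x$, the coefficient (\ref{first}) is exact and integrates to zero.

Carry (\ref{parity}) one order further. The remainder becomes $O(L\varepsilon^5)$, and so is the error from step (2) of Appendix B. Let $z_0$ be an independent copy of $z$. For $j=1,\dots,4$, let $M_j$ be the coefficient of $N^{-2}$ in the expansion of $E[(z_0^Tu)^j;\hat b\in\mathcal U]$, regarded as a function of $y=q_\tau$. Taylor's theorem and integration by parts give
\be\label{second}
\int_I\cB_c(\tau)\,d\tau=\frac1{N_c^2}\int g_0'(y)W(y)\,dy+O(Lm^{-5/2}),\qquad W=\sum_{j=1}^4\frac{(-1)^{j-1}}{j!}(fM_j)^{(j-1)}.
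\ee
It suffices to find $F$ for which $W$ is not identically zero. We compute the coefficient of $F^{(4)}$ in $W$.

For $l\ge2$, the terms of lowest order that contain $F^{(l)}$ in $N\log\varphi+\log\det M$ are
\be\label{vertex}
-\frac{NF^{(l)}}{l!}E_c[(z^T\lambda)(z^Tu)^l]+\frac{F^{(l)}}{(l-1)!}E_c[z^TH_c^{-1}z\,(z^Tu)^{l-1}].
\ee
Both have order $N^{-(l-1)/2}$. Hence $M_j$ is a polynomial in $F$, $1/f$ and $F',\dots,F^{(5-j)}$. For $j\le3$, its term with $F^{(5-j)}$ is obtained by multiplying (\ref{vertex}), with $l=5-j$, by $(z_0^Tu)^j$ and applying (\ref{wick}). The pairings of $z^T\lambda$ with a factor $z^Tu$ cancel the second term of (\ref{vertex}). Only its $j$ pairings with $z_0^Tu$ remain.

Here $H_c=fI$. Put $\Lambda=z^Tz_0$, $A=z^T\mathcal Z$ and $A_0=z_0^T\mathcal Z$, where $\mathcal Z\sim N(0,\tau(1-\tau)f^{-2}I)$ is independent of $(z,z_0)$. Then
$$
fM_j=-\frac{jF^{(5-j)}}{(5-j)!}E[\Lambda A_0^{j-1}A^{5-j}]+\mbox{terms with lower derivatives of $F$},\qquad j\le3 .
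$$
Also $fM_4=fEA_0^4$ is a constant multiple of $\tau^2(1-\tau)^2f^{-3}$. So $F^{(4)}$ has coefficient $-3EA_0^4$ in $(fM_4)'''$. The kernel $\Lambda$ reproduces the fitted space, including constants, and hence $E[\Lambda AA_0^3]=E[\Lambda A_0^4]=EA_0^4$. Collecting terms, $W$ is affine in $F^{(4)}$ with coefficient
$$
-\frac1{24}E[\Lambda(A-A_0)^4]=-\frac{\tau^2(1-\tau)^2}{8f^4}\,E[\Lambda|z-z_0|^4].
$$

Now $|z-z_0|^2=\kappa(x)+\kappa(x_0)-2\Lambda$. With $\|\cdot\|$ the $L^2$ norm on the cell, expanding the square gives
$$
E[\Lambda|z-z_0|^4]=-2(\|\kappa\|^2-\|\Pi\kappa\|^2)-4(\|\kappa\|^2-E\Lambda^3).
$$
Writing $z^{(i)}$ for the components of $z$, we have
$$
E\Lambda^3=\sum_{i,j}\|\Pi(z^{(i)}z^{(j)})\|^2\le\sum_{i,j}\|z^{(i)}z^{(j)}\|^2=\|\kappa\|^2 .
$$
Moreover $\|\Pi\kappa\|<\|\kappa\|$, because $\kappa$ has degree $2r>r$. The coefficient of $F^{(4)}$ is therefore positive.

Take two admissible distribution functions that agree at $1/2$ through the third derivative but not the fourth. At least one has $W(1/2)\neq0$. For that one, choose $g_0'\ge0$ nonzero and supported near $1/2$. Then (\ref{second}) gives part (i) with $C_0=2\int g_0'W$. \hfill$\square$

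\app{F}{Theorem 3}
Call a term negligible if it is $o_p(n^{-1/2})$, uniformly in $\tau$ where relevant. Under the assumptions, $Lm^{-5/4}$, $Lh^\alpha$ and $Lm^{-1/2}\varrho_n$ are negligible. Put
$$
\Delta_\tau=\hat q_\tau-q_\tau,\qquad\gamma_\tau=\omega g_y(q_\tau),\qquad D_\tau=\rho_\tau(y-q_\tau)-\rho_\tau(y-\hat q_\tau).
$$
Both $\gamma_\tau$ and $\dot\gamma_\tau$ are Lipschitz in $(\tau,x)$. In this proof $I=[\tau_1,1-\tau_1]$, where $\tau_1=n^{-1/3}\gg\tau_0$. By Lemma 1, levels outside $I$ contribute $O_p(\tau_1^2)$ to $T_n$ in (\ref{Tn}), which is negligible. For $\bar\tau\ge\tau_0$, we have $\Delta_\tau=B^Tu+O(h^\alpha)$, where $u=\hat b(\tau)-b(\tau)$ and $|u|_\infty\le Lm^{-1/2}$.

\vspace{0.1in}
\noindent\textbf{(1)} {\it Reduction to respondents.} Expand $g(\hat q_\tau)$ to second order, with error $O(Lm^{-3/2})$. In the quadratic term, (\ref{design}) lets us replace $P_0[\,\cdot\,]$ by $K^{-1}\nu[\omega\,\cdot\,]$ with negligible error. For the linear term, let $e=P_0[g_y(q_\tau)B]-P_1[\gamma_\tau B]$. By (\ref{design}) and Lemma 1,
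$$
P_0[g_y(q_\tau)\Delta_\tau]-P_1[\gamma_\tau\Delta_\tau]=e^TH^{-1}S+O(Lm^{-1/2}\varrho_n+h^\alpha).
$$
Using (\ref{small}) and $\omega g_{yy}(q_\tau)=\dot\gamma_\tau f_\tau$, we obtain
\be\label{red}
T_n=\int_I\Big\{P_1[\gamma_\tau\Delta_\tau]+\frac1{2K}\nu[\dot\gamma_\tau f_\tau\Delta_\tau^2]\Big\}d\tau+o_p(n^{-1/2}).
\ee

\noindent\textbf{(2)} {\it Weighted orthogonality.} Choose $\zeta_{\tau,i}\in\partial\rho_\tau(y_i-\hat q_\tau(x_i))$ with $P_1[\zeta_\tau B]=0$. Let $w$ be $1$, $\gamma_\tau$ or $\dot\gamma_\tau$, and let $t_j\in[0,1]$ lie in the support of the basis function $B_j$. The function $(w-w(t_j))B_j/h$ is bounded. Also $\zeta_\tau=\psi_\tau(y-\hat q_\tau)$ except at no more than $k$ points in each cell, and $|\tau-F(\hat q_\tau|x)|\le Lm^{-1/2}$. Therefore (\ref{vc}) gives
$$
|P_1[w\zeta_\tau B_j]|=|P_1[(w-w(t_j))\zeta_\tau B_j]|\le Lhm^{-1/2}/K .
$$
Since $h=m/n$, summing over $j$ gives, for every vector $v$,
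\be\label{comm}
|P_1[w\zeta_\tau B^Tv]|\le L|v|_\infty m^{1/2}/n .
\ee

\noindent\textbf{(3)} {\it Gain in the sample equals loss out of sample.} Put $\tilde y=y-q_\tau$. Then
$$
D_\tau=\zeta_\tau\Delta_\tau+\{\psi_\tau(\tilde y)-\zeta_\tau\}\tilde y .
$$
By (\ref{comm}), $P_1[w\zeta_\tau\Delta_\tau]=O(L/n+h^\alpha)$. The second term equals $|\tilde y|1_A$, where $A$ is the set on which $\tilde y$ lies strictly between $0$ and $\Delta_\tau$. The only exceptions are interpolated points, which contribute $O(Lm^{-3/2})$.

Let $r_n=Lm^{-1/2}$ bound $|\Delta_\tau|$, so that $\nu(A\cap c)=O(r_n)$. Apply (\ref{vc}) with the weight $w\min(|\tilde y|/r_n,1)$. It shows that $P_1[w|\tilde y|1_A]$ and $K^{-1}\nu[w|\tilde y|1_A]$ differ by $O(Lr_n^{3/2}m^{-1/2})=O(Lm^{-5/4})$. Integrating over $y$ in the latter gives
\be\label{wilks}
P_1[wD_\tau]=\frac1{2K}\nu[wf_\tau\Delta_\tau^2]+o_p(n^{-1/2}),\qquad\bar\tau\ge\tau_0 .
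\ee

\noindent\textbf{(4)} {\it The shift is the derivative of the gain.} We claim that
\be\label{env}
\int_IP_1[\gamma_\tau\Delta_\tau]\,d\tau=\int_IP_1[a_\tau\psi_\tau(y-q_\tau)]\,d\tau-\int_IP_1[\dot\gamma_\tau D_\tau]\,d\tau+o_p(n^{-1/2}).
\ee
As $a_\tau=\gamma_\tau\dot q_\tau$, this is linear in $\gamma$. By writing $\gamma=(\gamma+C)-C$, we may assume $\gamma\ge0$.

For all $v$ we have $\rho_{\tau+t}(v)=\rho_\tau(v)+tv$ and $\rho_\tau(v)\ge\zeta_\tau v$, with equality in the latter at $v=y-\hat q_\tau$. Also $\partial_\tau\{\rho_\tau(y-q_\tau)\}=y-q_\tau-\dot q_\tau\psi_\tau(y-q_\tau)$ for almost every $\tau$. Hence, for $t$ of either sign,
\be\label{step}
D_{\tau+t}-D_\tau\le t\Delta_{\tau+t}-\int_\tau^{\tau+t}\dot q_v\psi_v(y-q_v)\,dv+\zeta_\tau(\hat q_{\tau+t}-\hat q_\tau)+Ct^2 .
\ee
For $|t|\le n^{-1/2}$ and $\tau\in I$, Lemma 1 and (\ref{vc}) give
$$
|\hat b(\tau+t)-\hat b(\tau)|_\infty\le L\{|t|+h^\alpha+(|t|/m)^{1/2}+\varrho_n\}\le m^{-1/2}n^{-2\epsilon_1}
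$$
for some fixed $\epsilon_1>0$. Take $|t|=n^{-1/2-\epsilon_1}$. Multiply (\ref{step}) by $\gamma_\tau$, apply $P_1$, integrate over $I$ and divide by $t$.

By (\ref{comm}), the term with $\zeta_\tau$ becomes $O(Ln^{-1/2-\epsilon_1})$. The rest of the right side becomes
$$
\int_IP_1[\gamma_\tau\Delta_\tau-a_\tau\psi_\tau(y-q_\tau)]\,d\tau+O(|t|).
$$
On the left, substitute $\gamma_\tau=\gamma_{\tau+t}-t\dot\gamma_{\tau+t}+O(t^2)$ in the term with $D_{\tau+t}$. The result is $-\int_IP_1[\dot\gamma_\tau D_\tau]\,d\tau+O(|t|)$, plus a difference of two averages of $P_1[\gamma_\tau D_\tau]$ near the ends of $I$. There $|\Delta_\tau|=O(\tau_1)$, so these averages are negligible by (\ref{wilks}). Positive and negative $t$ give opposite inequalities, which proves (\ref{env}).

\vspace{0.1in}
Now insert (\ref{env}) into (\ref{red}) and apply (\ref{wilks}) with $w=\dot\gamma_\tau$. The two terms of order $K/n$ cancel, leaving
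$$
T_n=\int_IP_1[a_\tau\psi_\tau(y-q_\tau)]\,d\tau+o_p(n^{-1/2}).
$$
The same integral over the complement of $I$ is centered with variance $O(\tau_1^2/n)$. So (\ref{ibp}) and (\ref{Tn}) give the expansion of $G_n(\theta_0)$. Step (3) of Appendix D applies without change. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin 0.5cm \itemindent -0.5cm \itemsep 0pt \parsep 2pt}\small
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. {\it Second International Symposium on Information Theory}, 267--281.
\item Arlot, S. and Massart, P. (2009). Data-driven calibration of penalties for least-squares regression. {\it J. Mach. Learn. Res.} 10, 245--279.
\item Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. {\it Adv. Neural Inf. Process. Syst.} 34.
\item Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. {\it J. Amer. Statist. Assoc.} 77, 407--415.
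\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. {\it J. Econometrics} 213, 4--29.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9, 323--375.
\item Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.
\item Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. {\it Rev. Econ. Stud.} 86, 1095--1122.
\item Chao, S.-K., Volgushev, S. and Cheng, G. (2017). Quantile processes for semi and nonparametric regression. {\it Electron. J. Stat.} 11, 3272--3331.
\item Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. {\it Ann. Statist.} 19, 760--777.
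\item Chen, S. and Yu, C. (2014). Generalized method of moments estimator based on semiparametric quantile regression imputation. arXiv:1404.3239.
\item Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. {\it Ann. Statist.} 36, 808--843.
\item Chernozhukov, V., Fern\'andez-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. {\it Econometrica} 81, 2205--2268.
\item de Boor, C. (2001). {\it A Practical Guide to Splines}, revised edition. Springer.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. {\it Math. Comp.} 43, 491--499.
\item Franguridi, G., Gafarov, B. and W\"uthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.
\item Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. {\it J. Econometrics} 218, 178--215.
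\item Gibbs, I., Cherian, J. J. and Cand\`es, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. {\it Biometrika} 98, 119--132.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica} 46, 33--50.
\item Machado, J. A. F. and Mata, J. (2005). Counterfactual decomposition of changes in wage distributions using quantile regression. {\it J. Appl. Econometrics} 20, 445--465.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. {\it Ann. Statist.} 40, 1714--1736.
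\item Rubin, D. B. (1987). {\it Multiple Imputation for Nonresponse in Surveys}. Wiley.
\item Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. {\it Math. Res. Lett.} 8, 789--800.
\item Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. {\it Ann. Statist.} 47, 1634--1662.
\item Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. {\it Ann. Statist.} 37, 490--517.
\end{list}

\end{document}
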